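\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulethm}{Rule}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ud}{u^\dagger}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\title[Slow convergence of graph Laplacian assisted regularization]{Slow convergence of graph Laplacian assisted regularization: a sharp exponent in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.}
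We study how fast the graph Laplacian assisted iteration \texttt{E-IRMGL+$\Psi$} of Bajpai and Giri, run on the mean of $m$ measurements, approaches the solution that it returns for exact data. We work in finite dimensions under the tangential cone condition, with admissible parameters, a nonconstant limit image and a $\sqrt m$-consistent initializer. The answer depends on an explicit number $p_*$, computed from the step size parameters and from bounds $B$ and $\kappa$ on the norm and the condition number of the derivative. If $p_*>1$, the error is $\OP(m^{-1/(1+p_*)})$. This holds for the statistical discrepancy principle with a slowly growing threshold factor and a superlogarithmic budget, and for the heuristic rule under its noise condition. The exponent is attained by linear problems, and it is of order $\kappa^{-2}$ when the step size cap exceeds $2/B^2$. More generally, a slower than parametric lower bound holds for every admissible linear operator that annihilates a nonconstant image and satisfies an explicit spectral inequality. It applies to almost every image, to suitably chosen initial guesses, to noise that excites the top singular direction, and to every stopping index up to a constant times $\sqrt m$. An example with four pixels shows the same behavior with the standard Tikhonov initializer.
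\end{quote}

\begin{description}
\item[Keywords] graph Laplacian, iterative regularization, repeated measurements, convergence rates, lower bounds, adaptive step size.
\item[MSC codes] 47J06, 47A52, 65F22, 65J20.
\end{description}

\section{Introduction}
\noindent After discretization, many imaging tasks lead to an equation
\begin{equation}\label{model}
\F(u)=v,\qquad \F:\mathcal D(\F)\subset\mathcal U\to\mathcal V,
\end{equation}
between Euclidean spaces in which the data do not determine the image. Sparse-angle tomography and inpainting are typical cases. A reconstruction method must then select one of the solutions, and the selection should be stable under noise.

Graph-based methods make this selection with a Laplacian whose weights are computed from an approximate image. Variational methods of this kind are analyzed in \cite{Bianchi,Aleotti}, and a Landweber-type method for linear problems in \cite{BMG}. Related iterations use a learned operator \cite{Aspri} or a denoiser \cite{BGJJ} in place of the graph. Bajpai and Giri \cite{BG} extended the method of \cite{BMG} to nonlinear problems with unknown noise level. Given the mean $\hat v^{(m)}$ of $m$ independent measurements and an initial reconstructor $\Psi$, their scheme \texttt{E-IRMGL+$\Psi$} reads
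\begin{equation}\label{scheme}
u_{k+1}^{(m)}=u_k^{(m)}-\alpha_k^{(m)}\F'(u_k^{(m)})^*\big(\F(u_k^{(m)})-\hat v^{(m)}\big)-\beta_k^{(m)}\Delta_{u_k^{(m)}}u_k^{(m)},
\qquad u_0^{(m)}=\Psi(\hat v^{(m)}).
\end{equation}
Their main results \cite[Theorems 3.9 and 4.6]{BG} state that the stopped iterates converge, as $m\to\infty$, to the limit $\ud$ of the exact-data iteration. One theorem concerns a statistical discrepancy principle, and the other a heuristic rule of Hanke--Raus type \cite{HR}.

Convergence rates with repeated measurements are known for linear spectral methods \cite{HJP} and for a dual gradient method with a strongly convex penalty \cite{JW}. There the selected solution minimizes a fixed functional, whereas the limit of \eqref{scheme} depends on the whole trajectory. To our knowledge, no upper or lower bound on the rate of \eqref{scheme} is available. Since the dimension is fixed and the data error is of order $m^{-1/2}$, one might expect essentially the parametric rate $m^{-1/2}$. We show that this is false and find the exponent that replaces $1/2$.

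Let $\zeta_0,\zeta_1$ be the step size parameters in \eqref{ab} below. Let $B$ bound $\|\F'\|$, and let $\kappa$ bound the ratio of the largest to the smallest nonzero singular value of $\F'(\ud)$. Define
\begin{equation}\label{pstar}
X:=\min\{\zeta_0B\kappa,\ \zeta_1B^2\},\qquad
p_*:=\max_{2\le x\le X}\frac{\log(x-1)}{-\log(1-x/\kappa^2)},
\end{equation}
with $p_*:=0$ if $X\le2$. Under the assumptions of Section~\ref{sec:method} we prove three results.

First, if $p_*>1$, both stopping rules give the error $\OP(m^{-1/(1+p_*)})$, provided that the threshold factor $\tau_m$ of the discrepancy principle grows slowly. If $p_*<1$, the rate is parametric up to a factor $\tau_m$ or $\sqrt{\log m}$ (Theorem~\ref{thm:upper}).

Second, for every admissible choice of parameters with $p_*>1$, the exponent $1/(1+p_*)$ is attained by linear problems (Corollary~\ref{cor:sharp}). If $\zeta_1B^2>2$, this exponent tends to zero like $\kappa^{-2}$. Hence no rate $m^{-c}$ with a problem-independent $c>0$ can be added to the theorems of \cite{BG}. The underlying lower bound (Theorem~\ref{thm:lower}) holds for every admissible linear operator that satisfies the spectral inequality \eqref{spectral} and annihilates a nonconstant image, and for almost every image. It uses specially chosen initial guesses and noise that excites the top singular direction. It covers every stopping index up to $c\sqrt m$, even one chosen with knowledge of $\ud$.

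Third, such initial guesses can be produced by a standard reconstructor. We show this for a $2\times2$ image with Tikhonov initialization (Proposition~\ref{prop:example}).

The loss comes from the interaction of the adaptive step size with the graph term. If the exact residual is aligned with the smallest nonzero singular value, the steps are long, and they amplify noise in the top singular direction. After about $\log m$ steps this noise is comparable to the residual. The data term eventually removes it. Meanwhile the graph term, whose length is proportional to the squared residual, has moved the iterate along the null space, and that displacement remains.

Oscillation in the top eigendirection, with a resulting drift along a manifold of minimizers, is known from work on the edge of stability \cite{ALP,DNL}. H\"older exponents given by ratios of logarithmic rates are familiar from invariant foliations \cite{PSW}. We also use the monotonicity argument of \cite{HNS,BG} and the classical Lyapunov--Perron construction. The difficulty specific to the upper bound is that the update map need not be differentiable at $\ud$, so there is no single linearization from which to read off the exponent.

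Section~\ref{sec:method} describes the method and the assumptions. Section~\ref{sec:upper} proves the rates and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:example} contains the example and some values of the exponent, and Section~\ref{sec:conclusion} concludes. An auxiliary norm is constructed in the appendix.

\section{The \texttt{E-IRMGL+$\Psi$} method}\label{sec:method}

\subsection{Images and graphs}
Let $\mathcal S$ be a finite rectangular pixel grid with the $\ell^1$ or $\ell^\infty$ distance, and let $\mathcal U=\mathbb R^{\mathcal S}$. Fix $R\ge1$ and $\lambda>0$. With the Gaussian weights of \cite{BG},
\begin{equation}\label{lap}
(\Delta_uu)(i)=\sum_{j:\ 0<\operatorname{dist}(i,j)\le R}h\big(u(i)-u(j)\big),\qquad h(t):=te^{-t^2/\lambda}.
\end{equation}
The map $u\mapsto\Delta_uu$ is real analytic. Since the graph is connected, $\ip{\Delta_uu}{u}>0$ for every nonconstant $u$. For such $u$ we put
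\[
d(u):=\Delta_uu/\|\Delta_uu\|.
\]

\subsection{Assumptions and stopping rules}
Fix $\zeta_0,\zeta_1,\nu_0,\nu_1,\nu_2>0$. For an image $u$, data $w$ and the residual $r=\F(u)-w$, one step of \eqref{scheme} is
$\T(u,w):=u-\alpha\F'(u)^*r-\beta\Delta_uu$, where
\begin{equation}\label{ab}
\alpha=\min\Big\{\frac{\zeta_0\|r\|}{\|\F'(u)^*r\|},\,\zeta_1\Big\},\qquad
\beta=\min\Big\{\frac{\nu_0\|r\|^2}{\|\Delta_uu\|},\,\frac{\nu_1}{\|\Delta_uu\|},\,\nu_2\Big\}.
\end{equation}
If a denominator vanishes, we take $\alpha=\zeta_1$ or $\beta=0$, respectively. The exact-data iterates are $u_{k+1}=\T(u_k,v)$, starting from $u_0$.

\begin{assumption}\label{ass:F}
The closed ball $\mathcal B_{3\wp}(u_0)$ lies in $\mathcal D(\F)$, and for all $u,u'$ in this ball the following hold.
\begin{enumerate}
\item[(A1)] $\F$ is differentiable, $\|\F'(u)\|\le B$ and $\|\F'(u)-\F'(u')\|\le L\|u-u'\|$.
\item[(A2)] $\|\F(u)-\F(u')-\F'(u')(u-u')\|\le\eta\|\F(u)-\F(u')\|$, where $\eta\in[0,1)$.
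\item[(A3)] Equation \eqref{model} has a solution in $\mathcal B_\wp(u_0)$.
\item[(A4)] The parameters are admissible: with $\zeta:=\min\{\zeta_0/B,\zeta_1\}$,
\[
\mathcal C_0:=(1-\eta)\zeta-\nu_0(\wp+\nu_1)-\zeta_0^2>0 .
\]
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{BG}, with the balls centered at $u_0$ and with $\zeta$ equal to the lower bound on $\alpha$ that \eqref{ab} guarantees. Condition (A4) gives $\zeta_0^2<\zeta_0/B$, that is,
\begin{equation}\label{z0B}
\zeta_0B<1 .
\end{equation}
In particular $X<\kappa$, so $p_*$ is well defined. By Lemma~\ref{lem:basic} below, $u_k$ converges to a solution $\ud$.

\begin{assumption}\label{ass:limit}
The image $\ud$ is nonconstant and $A:=\F'(\ud)\neq0$. The largest singular value $\sigma$ and the smallest nonzero singular value $s$ of $A$ satisfy $\sigma/s\le\kappa$.
\end{assumption}

\begin{assumption}\label{ass:noise}
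The measurements $v_1,v_2,\dots$ are i.i.d.\ with $\mathbb E v_1=v$ and $0<\mathbb E\|v_1-v\|^2<\infty$. The initial iterates satisfy $\|u_0^{(m)}-u_0\|=\OP(m^{-1/2})$.
\end{assumption}

The last condition holds for a fixed initial guess and for every locally Lipschitz $\Psi$ with $u_0=\Psi(v)$. We write
\[
\hat v^{(m)}=\frac1m\sum_{i=1}^mv_i,\qquad z_m^2=\frac1{m-1}\sum_{i=1}^m\|v_i-\hat v^{(m)}\|^2,\qquad r_k^{(m)}=\F(u_k^{(m)})-\hat v^{(m)}.
\]
We use the two rules of \cite{BG}, always with the conditions stated here.

\begin{rulethm}[Heuristic principle]\label{rule:H}
For a fixed $\varrho\ge1$, let $k_m^*$ minimize $(k+\varrho)\|r_k^{(m)}\|^2$ over all $k$ for which the iterates are defined. We assume the noise condition that, for some $c_H>0$ and with probability tending to one, $\|r_k^{(m)}\|\ge c_H\|\hat v^{(m)}-v\|$ for all these $k$.
\end{rulethm}

\begin{rulethm}[Statistical discrepancy principle]\label{rule:D}
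Let $k_m$ be the first $k\le K_{\max}(m)$ with $\|r_k^{(m)}\|\le\tau_mz_m/\sqrt m$, or $K_{\max}(m)$ if there is none. We assume $\tau_m\to\infty$, $\tau_m/\sqrt m\to0$ and $K_{\max}(m)/\log m\to\infty$.
\end{rulethm}

Throughout, $Q$ is the orthogonal projection onto $\ker A$, and $P=I-Q$. For perturbed inputs $(\tilde u_0,w)$ we set $\tilde u_{k+1}=\T(\tilde u_k,w)$ and
\[
\xi=w-v,\quad e_k=u_k-\ud,\quad \tilde e_k=\tilde u_k-\ud,\quad r_k=\F(u_k)-v,\quad \tilde r_k=\F(\tilde u_k)-w .
\]
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem and the parameters. They never depend on the iteration index or on the noise level $\delta$.

\section{Convergence rates under the two stopping rules}\label{sec:upper}

\subsection{Convergence for exact data}
Parts (ii) and (iii) of the first lemma correspond to \cite[Lemma 3.3 and Theorem 3.4]{BG}. We include the short proof.

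\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] $\T$ is Lipschitz on $\mathcal B_{3\wp}(u_0)\times\mathcal B_1(v)$.
\item[(ii)] If $u,u^*\in\mathcal B_{3\wp}(u_0)$, $\F(u^*)=v$ and $\|u-u^*\|\le\wp$, then
\[
\|\T(u,v)-u^*\|^2\le\|u-u^*\|^2-2\mathcal C_0\|\F(u)-v\|^2 .
\]
\item[(iii)] The iterates $u_k$ stay in $\mathcal B_{2\wp}(u_0)$ and converge to a solution $\ud$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\alpha\F'(u)^*r$ is the projection of $\zeta_1\F'(u)^*r$ onto the centered ball of radius $\zeta_0\|r\|$. Likewise $\beta\Delta_uu$ is the projection of $\nu_2\Delta_uu$ onto the centered ball of radius $\min\{\nu_0\|r\|^2,\nu_1\}$. Such projections are jointly Lipschitz in the point and the radius, which proves (i).

For (ii), expand the square and use $\alpha\ge\zeta$ together with
\begin{gather*}
\ip{\F'(u)^*r}{u-u^*}\ge(1-\eta)\|r\|^2,\qquad \|\alpha\F'(u)^*r\|\le\zeta_0\|r\|,\\
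\|\beta\Delta_uu\|\le\nu_0\|r\|^2,\qquad \|\beta\Delta_uu\|^2\le\nu_0\nu_1\|r\|^2 .
\end{gather*}

Applied to the solution in (A3), part (ii) shows that $u_k\in\mathcal B_{2\wp}(u_0)$ and $\sum\|r_k\|^2<\infty$. A cluster point $\ud$ is therefore a solution. Once $\|u_k-\ud\|\le\wp$, part (ii) shows that this distance is nonincreasing. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{ass:F} and~\ref{ass:limit} hold. There are $\theta\in(0,1)$ and $\varepsilon_0>0$ with the following property. If $\|\tilde e_0\|\le a\le\varepsilon_0$ and $\|\xi\|\le\delta\le\varepsilon_0$, then for $0\le k\le1/\delta$ the iterates $\tilde u_k$ are defined and
\begin{gather*}
\|P\tilde e_k\|+\|\tilde r_k\|\le C(\theta^ka+\delta),\qquad
\|Q\tilde e_k\|\le C(\|Q\tilde e_0\|+a^2+\delta),\\
\|P\tilde e_k\|\le C(\|\tilde r_k\|+\delta).
\end{gather*}
\end{lemma}

\begin{proof}
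Let $(u,w)$ lie in a small neighborhood of $(\ud,v)$, and put $e=u-\ud$. Since $AQe=0$, condition (A2) gives $\F(\ud+Qe)=v$. By (A1),
\begin{equation}\label{lin}
\F(u)-v=Ae+O(\|e\|\,\|Pe\|),\qquad \tfrac s2\|Pe\|\le\|\F(u)-v\|\le B\|Pe\|.
\end{equation}
Since $\Delta_{\ud}\ud\ne0$, the first entry attains the minimum in the definition of $\beta$. Thus
\begin{equation}\label{localT}
\T(u,w)=u-\alpha\F'(u)^*r-\nu_0\|r\|^2d(u).
\end{equation}
For $e_+=\T(u,w)-\ud$ we obtain, with some $\theta\in(0,1)$,
\begin{equation}\label{onestep}
\|Pe_+\|\le\theta\|Pe\|+C\|\xi\|,\qquad \|Qe_+-Qe\|\le C\|r\|(\|e\|+\|r\|).
\end{equation}
The first bound follows from Lemma~\ref{lem:basic}(ii) with $u^*=\ud+Qe$, from \eqref{lin} and from Lemma~\ref{lem:basic}(i). The second follows from $Q\F'(u)^*=Q(\F'(u)-A)^*$.

As long as the iterates stay in this neighborhood, \eqref{lin} and \eqref{onestep} give the first and third assertions, as well as
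\[
\|Q\tilde e_{k+1}\|\le(1+C\|\tilde r_k\|)\|Q\tilde e_k\|+C(\theta^ka+\delta)^2 .
\]
For $k\le1/\delta$ we have $\sum_{j<k}\|\tilde r_j\|\le C$, and the second assertion follows. If $\varepsilon_0$ is small, these bounds show by induction that the iterates do stay in the neighborhood.
\end{proof}

\begin{lemma}\label{lem:exact}
Let Assumptions~\ref{ass:F} and~\ref{ass:limit} hold, and put $a_k:=\|e_k\|$. For all sufficiently large $j$ and all $k\ge j$,
\[
\|Qe_k\|\le Ca_k^2,\qquad \|Pe_k\|\ge a_k/2,\qquad ca_k\le a_{k+1}\le a_k,\qquad a_k\le2\theta^{k-j}a_j .
\]
\end{lemma}

\begin{proof}
Monotonicity was shown in the proof of Lemma~\ref{lem:basic}. Since $e_k\to0$, summing \eqref{onestep} with $\xi=0$ gives $\|Qe_k\|\le Ca_k\sum_{i\ge k}\|Pe_i\|\le Ca_k^2$. This implies the second assertion, and then \eqref{onestep} implies the last. Finally, $a_{k+1}\ge(1-\zeta_0B-\nu_0B^2a_k)a_k$, and \eqref{z0B} applies.
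\end{proof}

\subsection{Stability analysis}
For the rest of this section fix
\begin{equation}\label{pgamma}
p\ge p_*\ \text{ with }\ p>0,\ p\ne1,\qquad\text{and put}\qquad \gamma:=\min\Big\{1,\frac2{1+p}\Big\}.
\end{equation}
Let $M$ be the restriction of $AA^*$ to $\Ran A$. For $0\ne\rho\in\Ran A$ let
\[
\bar\alpha(\rho):=\min\{\zeta_0\|\rho\|/\|A^*\rho\|,\ \zeta_1\}.
\]
Then $x=\bar\alpha(\rho)\sigma^2$ satisfies $x\le X$ and $x/\kappa^2\le\bar\alpha(\rho)s^2\le\zeta_0B<1$. By the definition of $p_*$,
\begin{equation}\label{trade}
\max\{1,\ \bar\alpha(\rho)\sigma^2-1\}\le\big(1-\bar\alpha(\rho)s^2\big)^{-p}.
\end{equation}
In the next proof, the left side bounds the amplification of a perturbation in one step, and $1-\bar\alpha(\rho)s^2$ bounds the contraction of the residual in the same step.

\begin{theorem}\label{thm:stab}
Let Assumptions~\ref{ass:F} and~\ref{ass:limit} hold. If $\delta>0$ is small, $\|\tilde u_0-u_0\|\le\delta$ and $\|\xi\|\le\delta$, then for $0\le k\le1/\delta$ the iterates $\tilde u_k$ are defined and
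\begin{equation}\label{stab}
\|\tilde r_k\|\le C(\theta^k+\delta),\qquad \|\tilde u_k-\ud\|\le C\big(\|\tilde r_k\|+\delta^\gamma\big).
\end{equation}
\end{theorem}

\begin{proof}
For each fixed $k$, Lemma~\ref{lem:basic}(i) gives $\tilde u_k-u_k=O(\delta)$. Then \eqref{stab} holds at this $k$, because either $r_k\neq0$ or $u_k=\ud$. We may thus discard finitely many steps. After relabeling, Lemma~\ref{lem:exact} holds from $j=0$ on, $a_0\le1$ is as small as needed, and $\|\tilde u_0-u_0\|\le C\delta$. Lemma~\ref{lem:local} gives the first estimate, and also the second if $a_0=0$. Assume $a_0>0$.

\medskip\noindent\textbf{Step 1.}
Let $K\ge1$ be a constant to be chosen, and let $N$ be the first index with $a_N\le K\delta^{\gamma/2}$. For small $\delta$ we have $N\ge1$, and
\begin{equation}\label{beforeN}
\delta\le a_j^2,\qquad \delta a_j^{-p}\le a_j/K\qquad(j<N).
\end{equation}
For $t\in[0,1]$ let $u_j(t)$ be the iterates with initial value $u_0+t(\tilde u_0-u_0)$ and data $v+t\xi$. We prove by induction on $k\le N$ that
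\begin{equation}\label{boot}
\|u_j(t)-u_j\|\le a_j/4\qquad(j\le k,\ 0\le t\le1).
\end{equation}
This holds for $k=0$ if $\delta$ is small. Assume it for some $k<N$. The constants in Steps 2--4 do not depend on $K$.

The paths $u_j(t)$ are Lipschitz. A dot denotes the derivative in $t$, and all estimates involving it hold for almost every $t$. Put
\[
\rho_j=A(u_j(t)-\ud),\qquad \bar\alpha_j=\bar\alpha(\rho_j),\qquad q_j=1-\bar\alpha_js^2,\qquad D_j=\|\dot u_j\|+\delta .
\]
By \eqref{boot} and Lemma~\ref{lem:exact}, $\|\rho_j\|\asymp\|u_j(t)-\ud\|\asymp a_j$ for $j\le k$.

\medskip\noindent\textbf{Step 2.}
Fix $j\le k$. Let $r$ be the residual of $u_j(t)$, let $g=\F'(u_j(t))^*r$, and let $\alpha$ be the step size. By (A1), \eqref{lin} and \eqref{beforeN},
\begin{align*}
r&=\rho_j+O(a_j^2),& g&=A^*\rho_j+O(a_j^2),\\
\dot r&=\dot\rho_j+O(a_jD_j+\delta),& \dot g&=A^*\dot\rho_j+O(a_jD_j+\delta).
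\end{align*}
Hence $\|r\|\asymp\|g\|\asymp a_j$ and $\alpha=\bar\alpha_j+O(a_j)$. Let $\chi_j=1$ where $\alpha<\zeta_1$ and $\chi_j=0$ elsewhere. Then
\[
\dot\alpha=\chi_j\alpha\Big(\frac{\ip r{\dot r}}{\|r\|^2}-\frac{\ip g{\dot g}}{\|g\|^2}\Big)
=\chi_j\bar\alpha_j\Big(\frac{\ip{\rho_j}{\dot\rho_j}}{\|\rho_j\|^2}-\frac{\ip{M\rho_j}{\dot\rho_j}}{\ip{M\rho_j}{\rho_j}}\Big)+O\Big(D_j+\frac\delta{a_j}\Big).
\]
The graph term in \eqref{localT} is $O(a_j^2)$, and its derivative is $O(a_jD_j)$. Applying $A$ to \eqref{localT} and to its derivative, we find
\begin{equation}\label{rec}
\rho_{j+1}=(I-\bar\alpha_jM)\rho_j+O(a_j^2),\qquad \dot\rho_{j+1}=J_j\dot\rho_j+O(a_jD_j+\delta).
\end{equation}
Here $J_j$ is the linear map on $\Ran A$ given, for $x\in\mathbb R$ and $y^\perp\perp\rho_j$, by
\[
J_j(x\rho_j+y^\perp)=x\rho_{j+1}+(I-\bar\alpha_jM_j)y^\perp,\qquad
M_j=M-\chi_j\frac{\ip{M\rho_j}{\cdot\,}}{\ip{M\rho_j}{\rho_j}}M\rho_j .
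\]
In the first term we have replaced $(I-\bar\alpha_jM)\rho_j$ by $\rho_{j+1}$. This costs $O(a_jD_j)$, since the coefficient $x$ of $\dot\rho_j$ is $O(D_j/a_j)$. The Cauchy--Schwarz inequality gives $0\le M_j\le M$, so \eqref{trade} yields
\begin{equation}\label{Mj}
\|I-\bar\alpha_jM_j\|\le q_j^{-p}.
\end{equation}
Moreover, $Qg=Q(\F'(u_j(t))-A)^*r=O(a_j^2)$, $Q\dot g=O(a_jD_j)$ and $\dot\alpha=O(D_j/a_j)$. Therefore
\begin{equation}\label{Qrec}
\|Q\dot u_{j+1}-Q\dot u_j\|\le Ca_jD_j .
\end{equation}

\medskip\noindent\textbf{Step 3.}
We claim that
\begin{equation}\label{prop}
\|J_{l-1}\cdots J_i\|\le C(a_i/a_l)^p\qquad(i\le l\le k).
\end{equation}
Let $\|\cdot\|_*$ be the norm of Lemma~\ref{lem:norm}. That lemma, \eqref{rec} and $q_j\ge1-\zeta_0B$ give $\|\rho_{j+1}\|_*\le q_j(1+Ca_j)\|\rho_j\|_*$. Since $\sum a_j\le C$, it follows that
\begin{equation}\label{prodq}
\prod_{j=i}^{l-1}q_j^{-1}\le C\,a_i/a_l .
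\end{equation}
Take a unit vector $y_i\in\Ran A$, set $y_{j+1}=J_jy_j$, and write $y_j=x_j\rho_j+y_j^\perp$ with $y_j^\perp\perp\rho_j$. Then
\[
(x_{j+1}-x_j)\rho_{j+1}+y_{j+1}^\perp=(I-\bar\alpha_jM_j)y_j^\perp .
\]
The two terms on the left are orthogonal. By \eqref{Mj} and \eqref{prodq}, each has norm at most $C(a_i/a_l)^p$ for $i\le j<l$. Summing the increments of $x_j$ gives
\[
\|y_l\|\le C(a_i/a_l)^p\sum_{j=i}^l\frac{\|\rho_l\|}{\|\rho_j\|}.
\]
The sum is bounded by Lemma~\ref{lem:exact}, which proves \eqref{prop}.

\medskip\noindent\textbf{Step 4.}
By \eqref{rec}, \eqref{prop} and variation of constants,
\[
a_l^p\|\dot\rho_l\|\le C\delta+C\sum_{j<l}a_j^p(a_jD_j+\delta)\qquad(l\le k).
\]
We combine this with $\|P\dot u_l\|\le\|\dot\rho_l\|/s$ and \eqref{Qrec}. Since $a_j$ is nonincreasing and $\sum a_j^p\le C$,
\[
a_l^pD_l\le C\delta+C\sum_{j<l}a_j\,(a_j^pD_j).
\]
The discrete Gronwall inequality yields
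\begin{equation}\label{Dbound}
D_l\le C\delta a_l^{-p}\qquad(l\le k).
\end{equation}
Lemma~\ref{lem:basic}(i), \eqref{beforeN} and Lemma~\ref{lem:exact} now give $\|\dot u_{k+1}\|\le CD_k\le Ca_{k+1}/K$. Fix $K\ge4C$. Integration in $t$ proves \eqref{boot} for $k+1$ and completes the induction.

\medskip\noindent\textbf{Step 5.}
For $k<N$ we have shown $\|\tilde e_k\|\asymp a_k\asymp\|\tilde r_k\|$, so \eqref{stab} holds. By \eqref{Qrec} and \eqref{Dbound},
\[
\|Q(\tilde u_N-u_N)\|\le C\delta+C\delta\sum_{j<N}a_j^{1-p}\le C\delta^\gamma .
\]
Indeed, the sum is bounded if $p<1$, and it is at most $Ca_{N-1}^{1-p}\le C\delta^{(1-p)/(1+p)}$ if $p>1$. Since $\|Qe_N\|\le Ca_N^2$, we obtain $\|Q\tilde e_N\|\le C\delta^\gamma$. Also $\|\tilde e_N\|\le C\delta^{\gamma/2}$ by \eqref{boot}. Lemma~\ref{lem:local}, started at index $N$, gives \eqref{stab} for $N\le k\le1/\delta$.
\end{proof}

\subsection{Convergence for noisy data}

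\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:F}--\ref{ass:noise} hold, and let $\gamma$ be as in \eqref{pgamma}. Under Rule~\ref{rule:D} and Rule~\ref{rule:H}, respectively,
\[
\|u^{(m)}_{k_m}-\ud\|=\OP\Big(\frac{\tau_m}{\sqrt m}+m^{-\gamma/2}\Big),\qquad
\|u^{(m)}_{k_m^*}-\ud\|=\OP\Big(\sqrt{\frac{\log m}m}+m^{-\gamma/2}\Big).
\]
Both stopping indices are $\OP(\log m)$. One may take $\gamma=2/(1+p_*)$ if $p_*>1$, any $\gamma\in(0,1)$ if $p_*=1$, and $\gamma=1$ if $p_*<1$.
\end{theorem}

\begin{proof}
Given $\varepsilon>0$, choose $C_1$ so large that, with $\delta=C_1/\sqrt m$, the event
\[
\frac1{C_1\sqrt m}\le\|\hat v^{(m)}-v\|\le\delta,\qquad \|u_0^{(m)}-u_0\|\le\delta,\qquad \frac1{C_1}\le z_m\le C_1
\]
has probability at least $1-\varepsilon$ for large $m$. This is possible by the central limit theorem and the law of large numbers. On this event Theorem~\ref{thm:stab} applies. At $k^\circ=\lceil\log\delta/\log\theta\rceil=O(\log m)$ it gives $\|r^{(m)}_{k^\circ}\|\le C\delta$.

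For large $m$ we have $C\delta\le\tau_mz_m/\sqrt m$ and $k^\circ\le\min\{K_{\max}(m),1/\delta\}$. So the discrepancy criterion is met at an index $k_m\le k^\circ$, and \eqref{stab} gives the first rate.

If the noise condition also holds, a minimizer $k_m^*$ exists and
\[
(k_m^*+\varrho)\frac{c_H^2}{C_1^2m}\le(k_m^*+\varrho)\|r^{(m)}_{k_m^*}\|^2\le(k^\circ+\varrho)\|r^{(m)}_{k^\circ}\|^2\le C\frac{\log m}m .
\]
Thus $k_m^*\le C\log m\le1/\delta$ and $\|r^{(m)}_{k_m^*}\|^2\le C(\log m)/m$. Now \eqref{stab} gives the second rate.
\end{proof}

\section{Lower bounds for linear problems}\label{sec:lower}
\noindent In this section $\F=A\neq0$ is linear, $\|A\|=\sigma\le B$, and (A4) holds. Let $\psi$ and $\varphi$ be unit right singular vectors for $s$ and $\sigma$, and let $\hat\psi=A\psi/s$ and $\hat\varphi=A\varphi/\sigma$. Put
\[
\alpha_*=\min\{\zeta_0/s,\zeta_1\},\qquad q=1-\alpha_*s^2\in(0,1),\qquad \Lambda=\alpha_*\sigma^2-1 .
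\]
We assume
\begin{equation}\label{spectral}
q\Lambda>1,\qquad\text{and set}\qquad p_A:=\frac{\log\Lambda}{\log(1/q)}>1,\qquad\gamma_A:=\frac2{1+p_A}<1 .
\end{equation}
For a given $\sigma$ with $\zeta_1\sigma^2>2$, this holds as soon as $s$ is small enough. Fix an image $\ud$ with
\begin{equation}\label{nondeg}
Q\Delta_{\ud}\ud\ne0,
\end{equation}
and let $v=A\ud$.

\subsection{Preliminary analysis}
The symmetric operator $H=I-\alpha_*A^*A$ satisfies $H\psi=q\psi$, $H\varphi=-\Lambda\varphi$ and $\|H\|=\Lambda$. The step size is now a function $\alpha(r)$ of the residual alone. Put $\mathcal R(r)=(\alpha(r)-\alpha_*)A^*r$. Near $(\ud,v)$, formula \eqref{localT} becomes
\begin{equation}\label{linT}
\T(\ud+e,v+\xi)-\ud=He+\alpha_*A^*\xi-\mathcal R(r)-\nu_0\|r\|^2d(\ud+e),\qquad r=Ae-\xi .
\end{equation}
The function $\|r\|/\|A^*r\|$ is homogeneous of degree zero and smooth near $\hat\psi$. Its gradient vanishes at $\hat\psi$, which is an eigenvector of $AA^*$. On the ball $\|r-a\hat\psi\|\le ta$, with $a>0$ and $t$ small, we therefore have $|\alpha-\alpha_*|\le Ct^2$ and $\operatorname{Lip}\alpha\le Ct/a$. Hence, on this ball,
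\begin{equation}\label{cone}
\|\mathcal R\|\le Ct^2a,\qquad \operatorname{Lip}\mathcal R\le Ct .
\end{equation}

Fix $\iota\in(0,1/2]$ such that $q^{1+\iota}$ is not the modulus of an eigenvalue of $H$. We call an exact-data sequence $(u_k)$ a \emph{slow orbit of amplitude $b>0$} if
\[
\|u_k-\ud-b_k\psi\|\le b_k^{1+\iota}\quad\text{for all }k\ge0,\qquad\text{where } b_k:=bq^k .
\]
Such an orbit converges to $\ud$. For small $b$ it satisfies Assumptions~\ref{ass:F} and~\ref{ass:limit} with $\kappa=\sigma/s$.

\begin{lemma}\label{lem:slow}
Slow orbits exist for all sufficiently small amplitudes.
\end{lemma}

\begin{proof}
We use the Lyapunov--Perron method. With $e_k=b_k\psi+f_k$, the recursion \eqref{linT} reads
\[
f_{k+1}=Hf_k-R_k(f_k),\qquad R_k(f_k)=\mathcal R(Ae_k)+\nu_0\|Ae_k\|^2d(\ud+e_k).
\]
On the ball $\|f_k\|\le b_k^{1+\iota}$, estimate \eqref{cone} gives $\|R_k\|\le Cb^\iota b_k^{1+\iota}$ and $\operatorname{Lip}R_k\le Cb^\iota$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $H$ for the eigenvalues of modulus below and above $q^{1+\iota}$. Consider the map
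\[
(f_k)_k\longmapsto\Big(-\sum_{j<k}H^{k-1-j}\Pi_-R_j(f_j)+\sum_{j\ge k}H^{k-1-j}\Pi_+R_j(f_j)\Big)_k ,
\]
where negative powers are taken on $\Ran\Pi_+$. Use the norm $\sup_kb_k^{-1-\iota}\|f_k\|$. Both sums are dominated by geometric series, so on the unit ball this map has size and Lipschitz constant at most $Cb^\iota$. For small $b$ it has a fixed point, which solves the recursion.
\end{proof}

\begin{proposition}\label{prop:unstable}
For every $\varepsilon\in(0,1)$ there is $b_*>0$ such that each slow orbit of amplitude $b\le b_*$ has the following property. If $\delta>0$ is small and
\[
\|\tilde u_0-u_0\|\le\delta,\qquad\|\xi\|\le\delta,\qquad|\ip{\tilde r_0-r_0}{\hat\varphi}|\ge\varepsilon\delta,
\]
then $\|\tilde u_k-\ud\|\ge c\,\delta^{\gamma_A}$ for all $0\le k\le1/\delta$. The constant $c$ and the required smallness of $\delta$ may depend on $\varepsilon$ and $b$.
\end{proposition}

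\begin{proof}
\textbf{Step 1.}
We first show that the noise grows to the size of the residual. Let $c_0\in(0,1)$ be small, and let $N$ be the largest integer with $\delta\Lambda^N\le c_0b_N$. In this step $C$ does not depend on $b$ or $c_0$.

Put $W_k=\tilde u_k-u_k-A^+\xi$, where $A^+$ is the pseudoinverse. Then $\|W_0\|\le C_1\delta$ with $C_1=1+1/s$, and
\[
\sigma\ip{W_k}\varphi=\ip{\tilde r_k-r_k}{\hat\varphi}.
\]
Suppose that $\|W_j\|\le2C_1\delta\Lambda^j$ for all $j<k$, where $k\le N$. For these $j$,
\begin{equation}\label{diff}
\|\tilde u_j-u_j\|+\|\tilde r_j-r_j\|\le C\delta\Lambda^j .
\end{equation}
Both $r_j$ and $\tilde r_j$ lie within $Ct_jb_j$ of $sb_j\hat\psi$, where $t_j=b_j^\iota+\delta\Lambda^j/b_j$. Since $A^*AA^+=A^*$, \eqref{linT} and \eqref{cone} give $\|W_{j+1}-HW_j\|\le Ct_j\delta\Lambda^j$. As $\sum_{j\le N}t_j\le C(b^\iota+c_0)$, we get
\[
\|W_k-H^kW_0\|\le C(b^\iota+c_0)\,\delta\Lambda^k .
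\]
Choose $b_*$ and $c_0$ so that $C(b_*^\iota+c_0)\le\min\{C_1,\varepsilon/(2\sigma)\}$. The induction then continues up to $N$, so \eqref{diff} holds for all $j\le N$, and
\[
|\ip{\tilde r_N-r_N}{\hat\varphi}|\ge\tfrac12\varepsilon\delta\Lambda^N .
\]
Decreasing $b_*$ and $c_0$ if necessary, we also have
\begin{equation}\label{early}
b_k/2\le\|\tilde e_k\|\le2b_k\qquad(k\le N).
\end{equation}

\medskip\noindent\textbf{Step 2.}
From now on, constants may depend on $b$, $c_0$ and $\varepsilon$. Since $\Lambda=q^{-p_A}$, the definition of $N$ gives
\[
b_N\asymp\delta\Lambda^N\asymp\delta^{\gamma_A/2}.
\]
In particular, \eqref{early} proves the assertion for $k\le N$.

Write $\tilde r_k=x_k\hat\psi+y_k$ with $y_k\perp\hat\psi$. Since $\hat\varphi\perp\hat\psi$ and $\ip{r_N}{\hat\varphi}=O(b_N^{1+\iota})$, Step 1 shows that, for small $\delta$,
\begin{equation}\label{burst}
\|y_N\|\ge c_1b_N
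\end{equation}
with a constant $c_1>0$.

By \eqref{nondeg} there is $\omega\in\ker A$ with $\ip{d(\ud)}\omega=1$. Put $\ell(u)=\ip{u-\ud}\omega/\nu_0$. The data term is orthogonal to $\omega$, so
\begin{equation}\label{ell}
\ell(\tilde u_{k+1})-\ell(\tilde u_k)=-\|\tilde r_k\|^2\ip{d(\tilde u_k)}\omega=-\|\tilde r_k\|^2\big(1+O(\|\tilde e_k\|)\big)
\end{equation}
as long as $\tilde u_k$ is near $\ud$. The same holds for the exact iterates. We follow the quantity
\[
\Phi_k:=\ell(\tilde u_k)-\frac{x_k^2}{1-q^2}.
\]
Let $J=N-n$, where $n$ is a fixed integer to be chosen. The constants below do not depend on $n$. Summing \eqref{ell} over $k\ge J$ along the exact orbit gives
\[
\ell(u_J)=\frac{s^2b_J^2}{1-q^2}+O(b_J^{2+\iota}).
\]
Summing over $k<J$ along both orbits, and using \eqref{diff} and $q\Lambda>1$, gives
\[
|\ell(\tilde u_J)-\ell(u_J)|\le C\delta+C\sum_{k<J}b_k\delta\Lambda^k\le Cb_J\delta\Lambda^J .
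\]
Also $x_J^2=s^2b_J^2+O(b_J^{2+\iota}+b_J\delta\Lambda^J)$ and $b_J\delta\Lambda^J\le(q\Lambda)^{-n}b_N^2$. Hence
\begin{equation}\label{PhiJ}
|\Phi_J|\le C(q\Lambda)^{-n}b_N^2+Cb_J^{2+\iota}.
\end{equation}

\medskip\noindent\textbf{Step 3.}
We show that $\Phi_k$ is almost decreasing after index $J$. Lemma~\ref{lem:local}, started at $J$, gives
\begin{equation}\label{tail}
\|\tilde r_k\|\le C(\theta^{k-J}b_J+\delta),\qquad\|\tilde e_k\|\le Cb_J\qquad(J\le k\le1/\delta).
\end{equation}
Next,
\[
\alpha(\tilde r_k)|x_k|\le\alpha_*(|x_k|+\delta).
\]
This is clear if $\alpha_*=\zeta_1$ or $x_k=0$. Otherwise let $r'$ be the projection of $\tilde r_k$ onto $\Ran A$, and use $\|\tilde r_k\|\le\|r'\|+\delta$, $\|A^*\tilde r_k\|\ge s\|r'\|$ and $|x_k|\le\|r'\|$.

Since $x_{k+1}=(1-\alpha(\tilde r_k)s^2)x_k+O(\|\tilde r_k\|^2)$, it follows that $|x_{k+1}|\ge q|x_k|-\delta-C\|\tilde r_k\|^2$. Therefore
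\[
x_{k+1}^2\ge q^2x_k^2-2|x_k|\big(\delta+C\|\tilde r_k\|^2\big).
\]
Together with \eqref{ell} and $\|\tilde r_k\|^2=x_k^2+\|y_k\|^2$, this yields
\[
\Phi_{k+1}-\Phi_k\le-\|y_k\|^2+C\|\tilde r_k\|^2(\|\tilde e_k\|+\|\tilde r_k\|)+C\delta\|\tilde r_k\| .
\]
By \eqref{tail}, the last two terms sum over $J\le k\le1/\delta$ to at most $C(b_J^3+\delta)$.

\medskip\noindent\textbf{Step 4.}
For $N<k\le1/\delta$, Step 3, \eqref{burst} and \eqref{PhiJ} give
\[
\Phi_k\le-c_1^2b_N^2+C(q\Lambda)^{-n}b_N^2+C(b_J^{2+\iota}+\delta).
\]
Fix $n$ so that $C(q\Lambda)^{-n}\le c_1^2/4$. Since $b_J=q^{-n}b_N$ and $\gamma_A<1$, the last term is $o(b_N^2)$ as $\delta\to0$. Thus $\Phi_k\le-c_1^2b_N^2/2$ for small $\delta$. On the other hand, $|\Phi_k|\le C(\|\tilde e_k\|+\delta)$ by the definition of $\Phi_k$ and \eqref{tail}. We conclude that $\|\tilde e_k\|\ge cb_N^2\ge c\delta^{\gamma_A}$.
\end{proof}

\subsection{Sharpness of the rate}

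\begin{theorem}\label{thm:lower}
Let (A4) hold. Let $A$ be linear with $\|A\|\le B$, let \eqref{spectral} hold, and let $\ker A$ contain a nonconstant image. Then Lebesgue-almost every $\ud\in\mathcal U$ has the following property.

Suppose that the measurements are i.i.d.\ with mean $A\ud$ and finite variance, and that $\ip{v_1}{\hat\varphi}$ has positive variance. For every $\pi_0<1$ there are initial guesses $u_0$, arbitrarily close to $\ud$, from which the exact-data iteration converges to $\ud$, while the iteration \eqref{scheme} with $u_0^{(m)}=u_0$ satisfies, for some $c>0$,
\begin{equation}\label{lower}
\liminf_{m\to\infty}\ \mathbb P\Big(\min_{0\le k\le c\sqrt m}\|u_k^{(m)}-\ud\|\ge c\,m^{-1/(1+p_A)}\Big)\ge\pi_0 .
\end{equation}
\end{theorem}

\begin{proof}
If $u\in\ker A$ is nonconstant, then $\ip{Q\Delta_uu}u=\ip{\Delta_uu}u>0$. So the analytic map $u\mapsto Q\Delta_uu$ is not identically zero, and \eqref{nondeg} holds almost everywhere.

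By the central limit theorem there are $C_2>0$ and $\varepsilon\in(0,1)$ such that, with $\delta=C_2/\sqrt m$, the event
\[
\|\hat v^{(m)}-v\|\le\delta,\qquad|\ip{\hat v^{(m)}-v}{\hat\varphi}|\ge\varepsilon\delta
\]
has probability at least $\pi_0$ for large $m$. Let $u_0$ be the starting point of a slow orbit of small amplitude $b\le b_*$, given by Lemma~\ref{lem:slow}. On this event Proposition~\ref{prop:unstable} applies.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix parameters satisfying (A4), a number $\kappa$ with $p_*>1$, and a grid with at least three pixels. Let $\tau_m=O(m^{1/2-1/(1+p_*)})$ and $\pi_0<1$. There is a linear problem satisfying Assumptions~\ref{ass:F}--\ref{ass:noise} and the noise condition for which, under either rule, the error is $\OP(m^{-1/(1+p_*)})$ and is at least $c\,m^{-1/(1+p_*)}$ with probability at least $\pi_0-o(1)$.
\end{corollary}

\begin{proof}
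Let $x_*\in(2,X]$ attain the maximum in \eqref{pstar}. By continuity there is $\sigma\in(0,B]$ with $\min\{\zeta_0\sigma\kappa,\zeta_1\sigma^2\}=x_*$. Put $s=\sigma/\kappa$. Then $\Lambda=x_*-1$ and $q=1-x_*/\kappa^2$, so $p_A=p_*$.

Take $A:\mathcal U\to\mathbb R^3$ of rank two, with singular values $s,\sigma$ and a nonconstant image in its kernel. Let $v_i-v$ be independent standard Gaussian multiples of $\hat\varphi+\hat\omega$, where $\hat\omega\perp\Ran A$ is a unit vector. The noise condition then holds with $c_H=1/\sqrt2$. Choose $\ud$ and $u_0\in\mathcal B_\wp(\ud)$ by Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} gives the upper bound. It also shows that both stopping indices are below $c\sqrt m$ with probability tending to one, so \eqref{lower} gives the lower bound.
\end{proof}

\begin{remark}\label{rem:both}
For linear problems, the loss requires both the long steps and the graph term. If $\zeta_1B^2\le2$, then $p_*=0$. If instead the graph term is deleted, then $Q\tilde u_k=Q\tilde u_0$ for all $k$, and the first bound in \eqref{onestep} gives \eqref{stab} with $\gamma=1$.
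\end{remark}

\section{An explicit example and performance analysis}\label{sec:example}

\subsection{A four-pixel problem with Tikhonov initialization}
In the following example, symmetry places the Tikhonov reconstruction on an orbit whose tail is slow. On the $2\times2$ grid consider the orthonormal images
\[
E_1=\frac1{\sqrt2}\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
E_2=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad
E_3=\frac1{\sqrt2}\begin{pmatrix}0&0\\1&1\end{pmatrix}.
\]
With i.i.d.\ centered real random variables $\epsilon_i$ of finite positive variance, let
\[
Au=\big(s\ip u{E_1},\ \sigma\ip u{E_2},\ 0\big),\qquad v=(s,0,0),\qquad v_i=v+\epsilon_i(0,1,1).
\]
The initializer is $\Psi(w)=(A^*A+\vartheta I)^{-1}A^*w$.

\begin{proposition}\label{prop:example}
Let (A4) and \eqref{spectral} hold with $0<s<\sigma\le B$, and fix a sufficiently small $\vartheta>0$. Then Assumptions~\ref{ass:F}--\ref{ass:noise} hold with $\kappa=\sigma/s$, and so does the noise condition. For every $\pi_0<1$, the bound \eqref{lower} holds with $u_0^{(m)}=\Psi(\hat v^{(m)})$ and some $c>0$.
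\end{proposition}

\begin{proof}
For $u=(1-x)E_1+yE_2+x'E_3$ put $a=(1-x-x')/\sqrt2$. Evaluating \eqref{lap} gives
\begin{equation}\label{lap4}
\begin{split}
\Delta_uu={}&\big[2h(a)+\chi\,(h(a+y)+h(a-y))\big]\frac{E_1-E_3}{\sqrt2}\\
&+\big[2h(y)+\chi\,(h(a+y)-h(a-y))\big]E_2,
\end{split}
\end{equation}
where $\chi=1$ if diagonal pixels are adjacent and $\chi=0$ otherwise. For small $\vartheta$, induction shows that the exact iterates have $y_k=0$ and step size $\alpha_*$, and that
\[
x_{k+1}=qx_k+\nu x_k^2,\qquad x'_{k+1}=x'_k+\nu x_k^2,\qquad x_0=\frac\vartheta{s^2+\vartheta},\quad x_0'=0,\quad \nu=\frac{\nu_0s^2}{\sqrt2}.
\]
Here $x_k$ decreases geometrically and $x_k'=O(\vartheta^2)$, so $a$ stays near $1/\sqrt2$ and \eqref{localT} applies throughout.

The product $x_k/q^k=x_0\prod_{j<k}(1+\nu x_j/q)$ converges to some $b>0$. Hence $x_k=bq^k+O(q^{2k})$ and $x_k'=x'_\infty+O(q^{2k})$. The limit $\ud=E_1+x'_\infty E_3$ satisfies \eqref{nondeg}, because $E_3\in\ker A$. With $\psi=-E_1$, every sufficiently late tail of $(u_k)$ is a slow orbit. Assumptions~\ref{ass:F}--\ref{ass:noise} hold since $\|u_0-\ud\|=O(\vartheta)$ and $\Psi$ is linear. The third data coordinate gives the noise condition.

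Now let $u_k(t)$ be the iterates for the data $v+t(0,1,1)$, initialized by $\Psi$. By \eqref{cone}, each $u_k(t)$ is differentiable at $t=0$, and $\mathcal R$ does not contribute to the derivative. The first bracket in \eqref{lap4} is even in $y$ and the second is odd. It follows by induction that, at $t=0$,
\[
\dot u_k=\frac{Y_k+1}\sigma E_2,\qquad \dot r_k=(0,Y_k,-1)\perp r_k,
\]
where
\[
Y_0=-\frac\vartheta{\sigma^2+\vartheta},\qquad |Y_{k+1}+\Lambda Y_k|\le C\vartheta^2(|Y_k|+1),
\]
with $C$ independent of small $\vartheta$. As long as $|Y_k|\ge|Y_0|$, this gives $|Y_{k+1}|\ge(\Lambda-C\vartheta)|Y_k|$. Thus $|Y_k|\to\infty$ if $\vartheta$ is small.

Put $C_3=2+2/\sigma$ and $\varepsilon=1/(2C_3)$. Fix $k_0$ so large that $|Y_{k_0}|\ge1$ and the tail from $k_0$ is a slow orbit of amplitude at most $b_*$. For small $t\ne0$, the hypotheses of Proposition~\ref{prop:unstable} hold at index $k_0$ with $\delta=C_3|Y_{k_0}||t|$. For $k<k_0$ the error stays away from zero, since $x_k>0$. Therefore
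\[
\min_{0\le k\le c/|t|}\|u_k(t)-\ud\|\ge c|t|^{\gamma_A}.
\]
Take $t=m^{-1}\sum_{i\le m}\epsilon_i$ and apply the central limit theorem.
\end{proof}

\subsection{Size of the exponent}
The X-ray CT experiment in \cite{BG} uses $\zeta_0=0.2$, $\zeta_1=0.5$ and $\nu_0=\nu_1=0.05$. These values satisfy (A4) with, for instance, $\eta=0$, $B=3$ and $\wp=0.4$. Table~\ref{tab} evaluates \eqref{pstar} for this choice. The entries are worst cases over the class, and are not claims about the tomography data of \cite{BG}. Each entry with $p_*>1$ is attained in Proposition~\ref{prop:example} with $\sigma=3$ and $s=3/\kappa$.

\begin{table}[h]
\centering
\caption{The exponent of $1/m$ in the error bound.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\kappa$ & 3 & 4 & 5 & 10 & 100\\
\midrule
$p_*$ & 0 & 2.07 & 5.42 & 27.2 & 2783\\
$\min\{1/2,\,1/(1+p_*)\}$ & 0.5 & 0.326 & 0.156 & 0.035 & 0.00036\\
\bottomrule
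\end{tabular}
\end{table}

For fixed parameters with $\zeta_1B^2>2$, formula \eqref{pstar} gives
\[
\frac1{1+p_*}\sim\frac1{\kappa^2}\ \min_{2<x\le\zeta_1B^2}\frac x{\log(x-1)}\qquad(\kappa\to\infty).
\]
The minimum equals $3.59\ldots$ once $\zeta_1B^2\ge4.6$.

At the other end, $(x-1)(1-x/\kappa^2)$ increases to $\kappa-2+1/\kappa$ as $x$ increases to $\kappa$. Since $X<\kappa$, we have $p_*<1$ whenever $\kappa\le(3+\sqrt5)/2$. For every larger $\kappa$ some admissible parameters give $p_*>1$: take $\eta=0$, $\zeta_0B$ close to $1$, $\zeta_1$ large and $\nu_0$ small.

\section{Concluding remarks}\label{sec:conclusion}
\noindent Under the assumptions of Section~\ref{sec:method}, the convergence of \texttt{E-IRMGL+$\Psi$} can be quantified by a rate in probability. When $p_*>1$, the best exponent valid for the whole class is exactly $1/(1+p_*)$. No other choice of stopping index below $c\sqrt m$ removes the loss. Imposing $\zeta_1\le2/B^2$ removes it, also for nonlinear problems.

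The lower bounds concern special initial guesses, produced either by Lemma~\ref{lem:slow} or by symmetry. We have not determined the rate for a Lebesgue-typical initial guess, the rate at constant limit images, or the exact order in the borderline case $p_*=1$.

\appendix
\section{}
\noindent The Euclidean norm of the residual can increase during a long step. The following norm, used in Theorem~\ref{thm:stab}, contracts at every step of the linearized iteration.

\begin{lemma}\label{lem:norm}
Let $A\neq0$, $\|A\|\le B$ and $\zeta_0B<1$. There is a norm $\|\cdot\|_*$ on $\Ran A$ such that
\[
\|(I-\bar\alpha(\rho)M)\rho\|_*\le\big(1-\bar\alpha(\rho)s^2\big)\|\rho\|_*\qquad\text{for all }0\ne\rho\in\Ran A .
\]
\end{lemma}

\begin{proof}
Let $s^2=\mu_1<\dots<\mu_n=\sigma^2$ be the distinct eigenvalues of $M$, with spectral projections $\Pi_i$. For $\varepsilon\in(0,1)$ put $\|\rho\|_*=\max_i\varepsilon^i\|\Pi_i\rho\|$. Write $\alpha=\bar\alpha(\rho)$ and $b=\zeta_0B$. Then
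\[
\sum_i\alpha\mu_i\|\Pi_i\rho\|^2=\alpha\|A^*\rho\|^2\le\zeta_0\|\rho\|\,\|A^*\rho\|\le b\|\rho\|^2 .
\]
Hence $\alpha s^2\le b$ and $\sum_{\alpha\mu_i>1}\|\Pi_i\rho\|^2\le b\|\rho\|^2$. So there is an index $j$ with $\alpha\mu_j\le1$ and $\|\Pi_j\rho\|^2\ge(1-b)\|\rho\|^2/n$.

If $\alpha\mu_i\le1$, then $|1-\alpha\mu_i|\le1-\alpha s^2$. If $\alpha\mu_i>1$, then $i>j$, and
\[
\varepsilon^i|1-\alpha\mu_i|\,\|\Pi_i\rho\|\le\varepsilon\,\zeta_1B^2\sqrt{\frac n{1-b}}\ \varepsilon^j\|\Pi_j\rho\|\le(1-b)\|\rho\|_*\le(1-\alpha s^2)\|\rho\|_* ,
\]
provided that $\varepsilon$ is small. The choice of $\varepsilon$ does not depend on $\rho$.
\end{proof}

\end{document}
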